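# Connected Equitable Cake Division: The Hardness of Ordering the Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study connected equitable division of a cake among agents who may dislike parts of it but value the whole positively. Bhaskar, Sricharan, and Vaish proved that such a division exists whenever the agents have a *some agent nonnegative* (SANN) ordering, and asked how hard it is to find and to count these orderings. We show that it is NP-hard to distinguish instances that have a SANN ordering from instances that have no connected equitable division in any ordering. This holds for additive valuations with piecewise constant densities, with all agents but one normalized. Thus, unless P = NP, no sufficient condition for existence that generalizes having a SANN ordering can be tested in polynomial time. Even when all agents are normalized, deciding whether a SANN ordering exists is NP-complete, and counting SANN orderings is #P-complete. Finally, existence is known to be guaranteed when every agent likes a single interval. For unnormalized valuations, we show that one agent who likes two intervals makes existence NP-complete to decide.

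## 1 Introduction

Cake-cutting asks how to share a divisible resource among agents who value its parts differently. A division is *equitable* if all agents obtain the same value [2], and *connected* if each of them receives one interval. With nonnegative valuations, both requirements can be met in every left-to-right ordering of the agents [3, 4, 5].

A resource such as a work schedule may also have parts that some agents would rather avoid, and then the ordering matters. Bhaskar, Sricharan, and Vaish [1] isolated a condition that suffices in this setting. An ordering is SANN if every connected division in that ordering gives some agent a nonempty piece of nonnegative value. They used Sperner's lemma to show that each SANN ordering admits an equitable division. They also found a SANN ordering for every *split-cake* instance, in which each agent likes one interval, dislikes the rest, and values the whole cake nonnegatively.

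Their paper ends with several questions. How far does the SANN condition reach? Does some ordering always admit an equitable division? How hard is it to find a SANN ordering, and to count the orderings that are SANN or admit an equitable division? We settle the complexity questions, and in doing so obtain limits on how far both existence results can be extended.

**Our Contributions.** Throughout, valuations are additive, with explicitly given piecewise constant densities. In all our hard instances, every agent values the whole cake positively. An agent is *normalized* if this value is 1. Table 1 summarizes the results.

- In Section 3, we turn a graph into an instance whose SANN orderings are exactly the orderings that admit an equitable division (Theorem 1). Their number is a known multiple of the number of proper 3-colorings of the graph. All agents but one are normalized, and the result tolerates an inverse-polynomial error in equitability.

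- It follows that *every* class lying between the instances with a SANN ordering and the instances with a connected equitable division is NP-hard to recognize (Corollary 1). We also obtain NP-completeness and #P-completeness for SANN orderings with all agents normalized (Corollary 2). As a by-product, the instances arising from graphs that are not 3-colorable answer the existence question of [1] in the negative.

- In Section 4, we show that the split-cake guarantee does not survive a single exception. For unnormalized valuations, existence is NP-complete when all agents but one are split-cake, even if all but two have strictly positive densities (Theorem 2). Neither number can be lowered.

| Question | Normalization | Complexity |
|---|---|---|
| Is a given ordering SANN? | not needed | polynomial time |
| Is some ordering SANN? | all agents | NP-complete |
| How many orderings are SANN? | all agents | #P-complete |
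| A SANN ordering, or no equitable division at all? | all but one | NP-hard |
| How many orderings admit an equitable division? | all but one | #P-hard |
| Existence, with one agent who is not split-cake | none imposed | NP-complete |

*Table 1: Summary of results. All divisions are connected.*

### Related Work

For nonnegative valuations, existence was proved by Cechlárová, Doboš, and Pillárová [3], by Aumann and Dombb [4], and by Chèze [5]. The division in [4] maximizes the smallest value, so for normalized additive valuations it is also proportional. Avvakumov and Karasev [6] proved existence for identical continuous valuations of arbitrary sign.

Cechlárová and Pillárová [7] gave an efficient algorithm for approximate equitability under nonnegative additive valuations. Barman and Verma [8] handle all nonnegative Lipschitz valuations, in time polynomial in the number of agents, the Lipschitz constant, and the inverse error. Corollary 1 shows that, unless P = NP, there is no such algorithm for signed additive valuations, even when an exact solution is promised.

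The closest hardness results we know are those of Goldberg, Hollender, and Suksompong [9]. They prove NP-hardness for connected envy-free cake division under side constraints, and for connected equitable allocation of indivisible items on a line. Our markers, which force a cut into one of two places, are in the style of their gadgets. Hosseini, Vishwa Prakash HV, Sethia, and Yadav [10] show that deciding the existence of an allocation of indivisible items that is equitable up to one item is NP-complete for supermodular valuations. Kawase, Roy, and Sanpui [11] prove that connected envy-free cake division is PPAD-complete for additive valuations.

Our problem has neither indivisible items nor side constraints. The cuts and the common value can vary continuously, and the main task is to exclude the solutions that a continuity argument would ordinarily produce.

## 2 Preliminaries

### 2.1 Cake-Cutting

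**Model.** The cake is an interval, usually $[0,L]$; a change of variable turns it into $[0,1]$. Each of the $n$ agents has a piecewise constant density $f_i$ with rational breakpoints and heights. We write $F_i(t)=\int_0^t f_i$, so agent $i$ values $[s,t]$ at $F_i(t)-F_i(s)$. We always assume that every agent values the whole cake nonnegatively.

**Allocations.** An *allocation* in a given ordering consists of points $0=t_0\le\dots\le t_n=L$, where the $i$th agent of the ordering receives $[t_{i-1},t_i]$. A piece is *nonempty* if it has positive length. Two intervals *overlap* if their intersection has positive length, and a point is *inside* an interval if it lies in the interior.

**Equitability.** An allocation is *$\gamma$-equitable* if any two agents' values for their own pieces differ by at most $\gamma$. It is *equitable* if this holds with $\gamma=0$. It is *proportional* if each agent obtains at least $1/n$ of her value for the cake.

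**SANN orderings.** An ordering is *SANN* if every allocation in it gives some agent a nonempty piece of nonnegative value.

**Proposition 1** ([1, Theorem 1]). *Every SANN ordering admits an equitable allocation.*

By the definition of SANN, the common value of this allocation is nonnegative.

### 2.2 Computational Problems

**Graph coloring.** Let $\operatorname{col}(G)$ be the number of proper 3-colorings of a graph $G$. Deciding whether $\operatorname{col}(G)>0$ is NP-complete, even for maximum degree four [12]. Computing $\operatorname{col}(G)$ is #P-hard [13]. Isolated vertices can be deleted in both problems. Counting hardness is under polynomial-time Turing reductions.

**3-Partition.** The input consists of integers $a_1,\dots,a_{3q}$ with sum $qD$, where $D$ is a positive integer and $D/4<a_i<D/2$. Deciding whether they can be split into $q$ groups of sum $D$ is strongly NP-complete [14].

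The next proposition supplies our upper bounds.

**Proposition 2.** *Whether a given ordering is SANN can be decided in polynomial time. The existence of an equitable allocation, with or without proportionality, is in NP.*

*Proof.* Number the agents in the given order. Put $R_0=\{0\}$ and $R_i=R_{i-1}\cup Q_i$, where
$$Q_i=\{t : F_i(t)<F_i(s)\text{ for some } s\in R_{i-1}\text{ with } s<t\}.$$
Then $t\in R_i$ exactly when the first $i$ agents can divide $[0,t]$, in order, so that all nonempty pieces have negative value. The ordering is SANN if and only if $L\notin R_n$.

Cut the cake into cells at all breakpoints. For a cell $C$, let $M$ be the supremum of $F_i$ over the points of $R_{i-1}$ to the left of $C$. The set $Q_i\cap C$ consists of the points with $F_i(t)<M$ and, if $F_i$ is strictly decreasing on $C$, also the points with $t>\inf(R_{i-1}\cap C)$.

Hence $R_i\cap C$ is always the union of an initial and a final segment of $C$, each possibly empty. Each new endpoint comes from an old endpoint or a breakpoint through at most two affine maps determined by the input. Bit lengths therefore grow additively, and $R_n$ is computable in polynomial time.

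For the second statement, guess the ordering and the cell containing each cut. What remains is a linear feasibility problem. ∎

## 3 Hardness of Finding a Good Ordering

We build an instance from a graph and show that colorings give SANN orderings. We then show that an equitable allocation with a large common value encodes a coloring, and that small nonnegative common values are impossible. One further agent rules out negative values.

Let $G$ have vertices $1,\dots,k$, have $m\ge1$ edges, and have no isolated vertex. We name the three colors $1,3,5$.

**Agents.** There are $n=5k+3m$ agents:

- a *vertex agent* $p_u$ for each vertex $u$;
- a *guard* $g_{u,j}$ for each vertex $u$ and each $j\in\{0,2,4,6\}$;
- an *edge agent* $e_{uw,j}$ for each edge $uw$ and each color $j\in\{1,3,5\}$.

Guards and edge agents are called *markers*.

**The cake.** The cake consists of unit cells. From left to right, it has a *zone* $Z_u$ for each vertex $u$, followed by one blank cell. The cells of a zone are alternately *steps* and *ramps*, beginning and ending with a step.

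The steps of $Z_u$ form seven consecutive *blocks* $B_{u,0},\dots,B_{u,6}$. We regard a block as the closed interval spanned by its steps. For even $j$, the block $B_{u,j}$ has two steps, both owned by $g_{u,j}$. For odd $j$, it has one step for each edge $uw$, owned by $e_{uw,j}$. Thus each step has one owner, and each marker owns two steps. The length of the cake is $L=15k+12m+1\le4n$.

**Base valuations.** A marker has base density $12$ on her own steps and $0$ elsewhere. The vertex agent $p_u$ has base density $0$ outside $Z_u$. Within $Z_u$, her base density is $-6$ on steps, $6$ on ramps within a block, and $11$ on ramps between blocks. Let $H_u(t)$ be her base value for $[0,t]$.

**Example 1.** If $u$ has degree one, the values of $H_u$ at the successive cell boundaries of $Z_u$, grouped by block, are
$$0,-6,0,-6\ \mid\ 5,-1\ \mid\ 10,4,10,4\ \mid\ 15,9\ \mid\ 20,14,20,14\ \mid\ 25,19\ \mid\ 30,24,30,24.$$

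In general, $H_u=0$ to the left of $Z_u$, $H_u=24$ to its right, and $-6\le H_u\le30$ everywhere. Define the *depth* of a point in a step as $12$ times its distance from the left end of the step. Then
$$H_u(t)=5j-\lambda/2\qquad\text{if $t$ has depth $\lambda$ in a step of } B_{u,j}. \tag{1}$$
Consequently, for every $y\in B_{u,j}$,
$$H_u\le5j\ \text{ on }[0,y],\qquad H_u\ge5j-6\ \text{ on }[y,L]. \tag{2}$$

**The instances.** Every agent has base value $24$ for the cake. The instance $\mathcal I(G)$ is obtained by subtracting $1/(4L)$ from every base density. This lowers the value of any interval by at most $1/4$, and all agents now value the cake at $95/4$. The instance $\mathcal I^+(G)$ has one additional agent $z$, with constant density $1200$. We work in these units until Theorem 1.

### 3.1 From Colorings to SANN Orderings

An *anchor* for an agent is an interval of positive length such that she values every interval containing it nonnegatively. The following lemma is the split-cake argument of [1, Section 4], with intervals in place of threshold points.

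**Lemma 1.** *If the agents have pairwise non-overlapping anchors, then the left-to-right order of these anchors is SANN.*

*Proof.* Take an allocation in this order and ignore the empty pieces. Consider the first agent whose piece ends at or after the right end of her anchor. She exists because the last piece ends at $L$. Either her piece begins at $0$, or the previous piece ends before the right end of an earlier anchor. In both cases her piece contains her anchor. ∎

**Layouts.** A *layout* consists of a proper coloring $\chi$ of $G$ and a choice of one own step for each edge agent, such that no chosen step lies in a block $B_{u,\chi(u)}$. For an edge $uw$, the agents of colors $\chi(u)$ and $\chi(w)$ have one available step each, and the third agent has two. There are therefore $2^m\operatorname{col}(G)$ layouts.

Given a layout, assign to each guard her first step and to each edge agent her chosen step. Assign to $p_u$ the interval between $B_{u,\chi(u)-1}$ and $B_{u,\chi(u)+1}$. These intervals do not overlap, and we call their left-to-right order a *layout ordering*. The positions of the other agents among the guards determine the layout, so distinct layouts give distinct orderings.

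**Lemma 2.** *Every layout ordering is SANN in $\mathcal I(G)$.*

*Proof.* An interval containing a marker's step has base value at least $12$ for her. By (2), an interval containing the one assigned to $p_u$ has base value at least $5(\chi(u)+1)-6-5(\chi(u)-1)=4$ for $p_u$. The actual values are smaller by at most $1/4$, so the assigned intervals are anchors. Apply Lemma 1. ∎

### 3.2 From Equitable Allocations to Colorings

**Lemma 3.** *Suppose the $n$ agents hold non-overlapping intervals, each of base value greater than $11$. Then they appear in a layout ordering.*

*Proof.* For each marker, select a point inside both her piece and one of her steps. Every even block contains a selected point, and no vertex agent's piece contains one.

Compare the piece of $p_u$ with the selected points in $Z_u$. If it lies to the left of all of them, its base value is at most $0-(-6)=6$. If it lies to the right of all of them, its base value is at most $30-24=6$. So it lies between two consecutive selected points, in blocks $B_{u,j}$ and $B_{u,j'}$ with $j\le j'$.

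By (2), its base value is at most $5(j'-j)+6$, which forces $j'-j\ge2$. Since every even block contains a selected point, $j$ is even, $j'=j+2$, and $B_{u,j+1}$ contains no selected point. Set $\chi(u)=j+1$.

If adjacent vertices $u,w$ had the same color $i$, neither step of $e_{uw,i}$ could contain her point. Thus $\chi$ is proper. Together with the steps containing the edge agents' points, it forms a layout, and the pieces appear in the ordering of this layout. ∎

The next lemma is the main step. To see the idea, let one marker take the first $c$ units of base value from a step of $B_{u,j}$, and let another take the last $c$ units from a later step of $B_{u,j'}$. By (1), the interval between them has base value $5(j'-j)-6+c$ for $p_u$. This never equals $c$, since $5$ does not divide $6$. Changing the common value therefore cannot repair the mismatch.

**Lemma 4.** *Let $c\le11$ and $0\le\delta<1$. No allocation among the $n$ agents, in any ordering, has both of the following properties:*

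1. *all base values lie in $[c,c+\delta]$;*
2. *every nonempty piece overlaps a cell on which its holder has positive base density.*

*Proof.* Suppose there is such an allocation. Markers have nonnegative base values, so $c\ge-\delta$. Moreover,

$(*)$ if a guard's block is contained in another agent's piece, then $c\le0$.

From now on, consider only nonempty pieces. An agent's *predecessor* is the holder of the previous nonempty piece. Every marker under consideration has base value in $(0,12)$. Call her *fresh* if her piece does not begin inside one of her own steps. A fresh marker ends inside one of her steps, at a depth equal to her base value.

We prove the following for each piece $[s,t]$, by induction from left to right.

- **(a)** If it is held by a marker, then $t$ is inside one of her steps. If she is not fresh, then her predecessor is a vertex agent $p_u$, and $t\in Z_u$.
- **(b)** If it is held by $p_u$, then $t\in Z_u$, and $H_u(t)-c/2\in[5j-\delta/2,\ 5j+\delta]$ for some integer $j$.

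This gives a contradiction, because the last piece ends at $L$, which lies in no zone.

*The piece of a vertex agent $p_u$.* By property 2, the piece overlaps $Z_u$. We first show that, for some integer $j$,
$$H_u(s)+c/2\in[5j-\delta/2,\ 5j]. \tag{3}$$

Suppose $s$ is at or before the left end of $Z_u$, so that $H_u(s)=0$. Either $t\in B_{u,0}$ and the piece has nonpositive base value, or the piece contains $B_{u,0}$ and $(*)$ applies. In both cases $-\delta\le c\le0$, and (3) holds with $j=0$.

Otherwise $s$ is inside $Z_u$. By (b), the predecessor is not a vertex agent, so she is a marker. She is fresh, since otherwise (a) would make $p_u$ her predecessor as well. Hence $s$ has depth in $[c,c+\delta]$ in a step of $Z_u$, and (1) gives (3).

Adding the base value of the piece to (3) gives the estimate in (b). It remains to show that $t\in Z_u$. If not, then $H_u(t)=24$. Either $s\in B_{u,6}$ and the piece has nonpositive base value, or the piece contains $B_{u,6}$. Again $-\delta\le c\le0$. The estimate now gives $|24-5j|\le\delta<1$, which is impossible.

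*The piece of a marker.* Statement (a) is immediate if she is fresh. Otherwise $s$ is inside one of her steps, say at depth $\lambda\in(0,12)$ in the block $B_{u,j'}$. By (a), no earlier marker ends there. By (b), her predecessor is therefore $p_u$.

Combining (1) with the estimate in (b) gives $\lambda+c\in[10r-2\delta,\ 10r+\delta]$, where $r=j'-j$ is an integer. If $x$ is the marker's base value, it follows that
$$|\lambda+x-10r|\le2\delta<2. \tag{4}$$
In particular, $\lambda+x\ne12$.

If $\lambda+x<12$, she ends inside the step where she began, and (a) holds. Otherwise $12<\lambda+x<24$, so she begins in her first step and ends inside her second. For a guard, both steps lie in $Z_u$, and (a) holds again. For an edge agent, the second step lies in a later zone, so her piece contains $B_{u,6}$. Then $(*)$ gives $x\le\delta<1$. Hence $12<\lambda+x<13$, contradicting (4). ∎

We now pass from base values to actual values. Put $\gamma=1/(400nL)$.

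**Lemma 5.** *Suppose an allocation of $\mathcal I(G)$ or $\mathcal I^+(G)$ has all values in $[a,a+\gamma]$, where $a\ge-\gamma$. Then $a>11$, and the agents other than $z$ appear in a layout ordering.*

*Proof.* The base values of the agents other than $z$ lie in $[a,\ a+\gamma+1/4]$. By Lemma 3, it suffices to rule out $a\le11$, so suppose $a\le 11$.

Call a piece *idle* if it belongs to $z$, or if it overlaps no cell on which its holder has positive base density. The piece of $z$ has value at most $12$, and hence length at most $1/100$. Any other idle piece of length $\ell$ has value at most $-\ell/(4L)$, so $\ell\le4L\gamma=1/(100n)$. The idle pieces therefore have total length at most $1/50$.

Merge each maximal run of idle pieces into an adjacent non-idle piece, leaving its former holders with empty pieces, and delete $z$. The result is an allocation among the $n$ agents with property 2 of Lemma 4. Base densities are at most $12$ in absolute value, so each base value changes by at most $0.24$. Thus property 1 holds with $c=a-0.24$ and $\delta=\gamma+0.73<1$. This contradicts Lemma 4. ∎

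**Theorem 1.** *Let $G$ have $k$ vertices, $m\ge1$ edges, and no isolated vertex. In polynomial time, one can construct an instance $\mathcal I(G)$ with $n=5k+3m$ normalized agents, and an instance $\mathcal I^+(G)$ with one further, unnormalized agent of constant positive density, such that the following hold.*

1. *An ordering of $\mathcal I(G)$ is SANN if and only if it admits an equitable allocation with nonnegative common value. There are exactly $2^m\operatorname{col}(G)$ such orderings.*
2. *For an ordering of $\mathcal I^+(G)$, the following are equivalent: it is SANN; it admits an equitable allocation; it admits a $(200n)^{-2}$-equitable allocation. There are exactly $(n+1)2^m\operatorname{col}(G)$ such orderings.*

*Proof.* Take the instances above and multiply all densities by $4/95$. For part 1, layout orderings are SANN by Lemma 2. SANN orderings admit an equitable allocation with nonnegative common value by Proposition 1. Orderings that admit such an allocation are layout orderings by Lemma 5.

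For part 2, insert $z$ anywhere in a layout ordering. The result is SANN: either $z$ has a nonempty piece, which she values positively, or Lemma 2 applies. By Proposition 1, every SANN ordering admits an equitable, and hence a $(200n)^{-2}$-equitable, allocation.

Conversely, take any $(200n)^{-2}$-equitable allocation. In the original units, its values differ by less than
$$\frac{24}{40000\,n^2}<\frac1{1600\,n^2}\le\gamma.$$
Since $z$ has nonnegative value, the smallest value is at least $-\gamma$. By Lemma 5, the ordering is a layout ordering with $z$ inserted in one of $n+1$ positions. ∎

All numerators and denominators in the construction are polynomially bounded. If $G$ has maximum degree four, a zone has at most $39$ cells, so each density has at most $41$ constant pieces. The NP-hardness statements in the following two corollaries hold under these restrictions.

**Corollary 1.** *Let $\mathcal K$ be any class of instances that contains every instance with a SANN ordering, and all of whose members admit an equitable allocation. Then membership in $\mathcal K$ is NP-hard. Moreover, unless P = NP, no polynomial-time algorithm finds a $(200n)^{-2}$-equitable allocation in every $(n+1)$-agent instance that has a SANN ordering. Both statements hold with all agents but one normalized.*

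*Proof.* By Theorem 1, $\mathcal I^+(G)\in\mathcal K$ exactly when $G$ is 3-colorable. An algorithm as in the second statement would also decide 3-colorability: run it on $\mathcal I^+(G)$ up to its time bound and check the output. ∎

**Corollary 2.** *For normalized agents, deciding whether a SANN ordering exists is NP-complete, and counting SANN orderings is #P-complete. Deciding whether an equitable and proportional allocation exists is also NP-complete.*

*With all agents but one normalized, deciding whether an equitable allocation exists is NP-complete, and counting the orderings that admit one is #P-hard.*

*Proof.* Combine Theorem 1 with Proposition 2. For the statement on proportionality, note that a proportional allocation has nonnegative values. Conversely, by Lemma 5, an equitable allocation of $\mathcal I(G)$ with nonnegative common value gives each agent more than $44/95$ after normalization. This exceeds $1/n$. ∎

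## 4 Subclasses of Additive Valuations

We now ask how close a hard instance can be to the classes for which existence is guaranteed.

**Split-cake instances.** Following [1], an agent is *split-cake* if her density is nonnegative on some interval and nonpositive elsewhere. This includes single-peaked densities and nonnegative densities. If all agents are split-cake, a SANN ordering exists [1, Section 4].

**Dual split-cake instances.** Call an agent *dual split-cake* if her density is nonpositive on some open interval, possibly empty, and nonnegative elsewhere. This class has the same guarantee.

**Lemma 6.** *If all agents are dual split-cake and value the cake nonnegatively, then a SANN ordering exists.*

*Proof.* Let $(l_i,r_i)$ be the interval of agent $i$, with $l_i\le r_i$. Then $F_i(l_i)\ge0$ and $F_i(r_i)\le F_i(L)$, and $F_i$ is nonincreasing between these points. Since $F_i(L)\ge0$, some $\theta_i\in[l_i,r_i]$ satisfies $0\le F_i(\theta_i)\le F_i(L)$. Hence $F_i\ge0$ on $[0,\theta_i]$, and $F_i\le F_i(L)$ on $[\theta_i,L]$.

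Order the agents by nonincreasing $\theta_i$. Suppose all nonempty pieces of some allocation are negative. There are at least two such pieces. Let agent $i$ hold the first, $[0,t]$, and agent $j$ the last, $[s,L]$. Then $t>\theta_i\ge\theta_j>s$, a contradiction. ∎

**Mixing the two classes.** An instance can be hard while being only one agent away from each class.

**Theorem 2.** *For valuations that need not be normalized, deciding whether an equitable allocation exists is strongly NP-complete, even if every agent values the cake positively, one agent is split-cake, one is dual split-cake, and all the others have strictly positive densities.*

*Proof.* Membership in NP follows from Proposition 2. We reduce from 3-Partition.

The cake is $[-M,3]$, where $M=q(D+1)$. The part $[-M,0]$ consists of $q$ *bins* of length $D$, each followed by a *wall* of length $1$. There are $4q$ *ordinary* agents:

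- For each $a_i$, an *item agent* has density $1/a_i$ on bins and $2$ on walls.
- Each of $q$ *wall agents* has density $4q$ on bins and $1$ on walls.

All ordinary agents have density $1600qD$ on $[0,3]$. Two further agents have the following densities.

| Agent | $[-M,-1]$ | $[-1,0]$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | Value of the cake |
|---|---|---|---|---|---|---|
| $A$ (dual split-cake) | $0$ | $0$ | $3$ | $-5$ | $4$ | $2$ |
| $B$ (split-cake) | $0$ | $-3$ | $3$ | $6$ | $-2$ | $4$ |

Suppose a 3-partition exists. Divide each bin among one group of item agents, giving agent $i$ length $a_i$, and give each wall to a wall agent. Give $[0,1/3]$ to $B$ and $[1/3,3]$ to $A$. Every agent obtains value $1$.

Conversely, take an equitable allocation with common value $c$. The ordinary agents force $c\ge0$. No interval is worth more than $4$ to $A$, so $c\le4$.

The pieces of both $A$ and $B$ overlap $[0,3]$. This is clear if $c>0$. If $c=0$, the ordinary agents have empty pieces, so $A$ and $B$ divide the cake at a single point. That point is inside $[0,3]$, since both agents value every interval containing $[0,3]$ positively.

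Let $t\in(0,3)$ be the right endpoint of the earlier of these two pieces. Write $\alpha(t)$ and $\beta(t)$ for the values of $[0,t]$ to $A$ and $B$. The function $S=\alpha+\beta$ has slope at least $1$, with $S(1)=6$ and $S(2)=7$.

The ordinary agents together hold length at most $4q\cdot4/(1600qD)=1/(100D)$ of $[0,3]$. This changes the values of $A$ and $B$ by at most $\eta=0.06/D$ each, compared with splitting $[0,3]$ at $t$.

If $A$ precedes $B$, then $|\alpha(t)-c|\le\eta$ and $|7-\beta(t)-c|\le\eta$. Hence $|S(t)-7|\le2\eta$, and so $|t-2|\le2\eta$. Since $\alpha(2)=-2$, we get $c\le-2+11\eta<0$, a contradiction.

So $B$ precedes $A$. Let $-\sigma$ be her value for the part of her piece in $[-M,0]$, where $0\le\sigma\le3$. Then
$$|\beta(t)-\sigma-c|\le\eta,\qquad|2-\alpha(t)-c|\le\eta.$$
Subtracting gives $S(t)\le2+\sigma+2\eta<6$, so $t<1$ and $\alpha(t)=\beta(t)$. Adding now gives $|2-\sigma-2c|\le2\eta$. Therefore
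$$c\le1+\eta\qquad\text{and}\qquad\sigma\le2+2\eta<3.$$

The second inequality shows that the piece of $B$ begins to the right of $-1$, so the ordinary agents hold all the bins. Since $c<2$, no item agent holds a whole wall. She therefore overlaps at most one bin, and holds length at most $ca_i$ of it. The wall agents together hold length at most $c/4<1/2$ of the bins.

Fix a bin, and let $D'$ be the sum of $a_i$ over the item agents overlapping it. Then $(1+\eta)D'>D-1/2$. Since $(1+\eta)(D-1)<D-1/2$, the integer $D'$ is at least $D$. These $q$ groups are disjoint and all the integers sum to $qD$, so the groups form a 3-partition. ∎

Both restrictions in Theorem 2 are tight. If $A$ were also split-cake, existence would follow from [1]. If only one agent had a density that is negative somewhere, every ordering would be SANN: either she receives the whole cake, or another agent receives a nonempty piece.

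## 5 Conclusion

A SANN ordering is a certificate, checkable in polynomial time, that a connected equitable division exists. We showed that such certificates are hard to find, and that no more general sufficient condition avoids this hardness. Unless P = NP, any efficiently recognizable class on which existence is guaranteed must omit some instances that the theorem of [1] already covers.

Several questions remain. Our hardness results for plain existence use unnormalized valuations. In Theorem 1, a single unnormalized agent excludes negative common values, and we do not know whether Corollary 1 holds without her. We also do not know whether the inverse-polynomial tolerance can be replaced by a constant. Finally, what is the complexity of finding a SANN ordering when every agent likes at most two intervals?
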